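# On the Benefits and Limits of Low-Precision Steps in Uniform Gossip Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In uniform gossip, each of $n$ nodes pushes one message per round to a random node. Push-sum averages the nodes' values to accuracy $1/\mathrm{poly}(n)$ in $O(\log n)$ rounds, with messages of $O(\log n)$ bits. We determine what happens with shorter messages. If a message is one of $A$ symbols and $n^{-O(1)}\le\epsilon\le 1/10$, the optimal number of rounds for accuracy $\epsilon$ is
$$\Theta\Big(\log n+\frac{\log\log n}{A}\,\log^+\frac1{\epsilon\sqrt n}\Big).$$
Thus one-bit messages are as fast as real-valued ones down to accuracy $n^{-1/2}$. Exact counting with one-bit messages takes $\Theta(\log n\log\log n)$ rounds, and $\log_2\log\log n\pm O(1)$ bits are necessary and sufficient for $O(\log n)$ rounds. The algorithm runs many coarsely compressed gossip steps with error feedback between updates of a common estimate. The lower bound holds for all protocols, including randomized ones with unlimited memory.

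## 1 Introduction

We study averaging in a network whose nodes do not choose their partners. Node $i\in[n]$ holds $x_i\in[0,1]$, and every node must output $\hat x_i$ such that
$$|\hat x_i-\bar x|\le\epsilon,\qquad \bar x:=\frac1n\sum_{j=1}^n x_j. \tag{1}$$
In each round, each node may send one message, which goes to a uniformly random node.

Problem (1) underlies counting, voting, and gradient aggregation among randomly sampled peers. Kempe, Dobra and Gehrke [2] solved it in $O(\log(n/\epsilon))$ rounds with push-sum, whose messages need $O(\log(n/\epsilon))$ bits.

On a fixed link, a long message can be sent one bit at a time. In uniform gossip those bits would reach different nodes, so it is unclear how the running time should depend on the message length. Methods that settle one digit per network-wide phase take time $O(\log^2 n)$ for an exact count, whereas the standard lower bound is $\Omega(\log n)$. To our knowledge this gap has remained open.

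### 1.1 Contribution

Hashemi et al. [1] proposed, for optimization over a fixed graph, to spend a communication budget on many aggressively compressed gossip steps with error feedback between consecutive updates. We apply this idea to (1) and show that it leads to an optimal protocol.

1. We give **Pha**se Estimation with **Co**mpressed **Go**ssip (Pha-CoGo). It matches the running time of push-sum with messages of $\log_2\log\log n+O(1)$ bits. With one-bit messages it counts exactly in $O(\log n\log\log n)$ rounds (Theorem 1).

2. We prove a matching lower bound for every alphabet size and every inverse-polynomial accuracy (Theorem 2). The protocol need not be linear or conserve any quantity.

3. We find the best way to split a fixed budget between rounds and precision. Lower precision is free down to about $\log_2\log\log n$ bits. Beyond that point it is free only if $\epsilon$ is not much smaller than $n^{-1/2}$ (Section 5.1).

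## 2 Significance and Related Work

### 2.1 Averaging with Compressed Messages

Sum-preserving quantized gossip was studied by Carli et al. [4]. Linear convergence under compression is known through shrinking quantizers [5] and through Choco-Gossip [3], which is the inner loop of [1]. These linearly convergent methods have each node track its neighbors' states, which is impossible with fresh anonymous partners. Modulo quantization [6] avoids tracking, given a bound on the disagreement between nodes. We take the design principle from [1] and use none of its convergence bounds.

### 2.2 Aggregation among Random Partners

The sketching method of [8] has cost proportional to $\epsilon^{-2}$. The lower bound of [9] concerns the number of messages and does not address their length.

The closest results on short messages are for population protocols, the asynchronous pairwise relative of our model. Amir et al. [10] count exactly with $O(1)$ symbols in time $O(\log^2n)$. Faster protocols with larger alphabets are known for majority [11, 12]. The lower bound of [13] concerns the memory of protocols that never err. Table 1 summarizes the comparison.

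**Table 1.** Running time at accuracy $\Theta(1/n)$.

| Work | Model and task | Alphabet size | Time |
|---|---|---|---|
| [2] | uniform gossip, average | $\mathrm{poly}(n)$ | $O(\log n)$ |
| [10] | population, count | $O(1)$ | $O(\log^2 n)$ |
| [11] | population, majority | $O(s+\log\log n)$ | $O(\log^2n/\log s)$ |
| [12] | population, majority | $O(\log n)$ | $O(\log n)$ |
| **This work** | uniform gossip, average | any $A$ | $\Theta(\log n\,(1+\log\log n/A))$ |

Several ingredients are borrowed. Rounding to powers of two appears in [7], and the hyperbolic cosine potential is standard in load balancing [18]. Recovering an angle from its repeated doublings is Kitaev's phase estimation [14], of which [15] gives a multiscale version. Our repair step follows Elias's iterated codes [16], with scores as in CountSketch [17]. Poissonization followed by Fourier inversion is classical for occupancy problems [19].

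## 3 Preliminaries and Background

**Assumption 1 (Uniform Gossip).** *Rounds are synchronous. In each round a node sends one message or stays silent. Each message goes to an independent uniform node of $[n]$. Senders do not learn destinations.*

**Assumption 2 (Finite Alphabet).** *A message is one of $A\ge1$ symbols. In each round a node observes only the multiset of symbols delivered to it.*

In particular, messages carry no free sender address. Nodes know $n$, and their memory and computation are unrestricted.

We will use the following *slotting* observation. A round with $A'$ symbols can be simulated exactly by $\lceil A'/A\rceil$ rounds with $A$ symbols: divide the symbols into groups of at most $A$, and give each group its own round.

Logarithms are natural unless marked, and $\log^+u=\max(0,\log u)$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathsf e(u)=\exp(2\pi\mathrm iu)$, and $\|u\|$ is the distance from $u$ to $\mathbb Z$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Throughout, $n$ is sufficiently large.

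Besides the Chernoff and Bernstein inequalities, we use two standard results.

- **Bounded differences [20].** If a function of $N$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by $t$ with probability at most $2\exp(-2t^2/(Nc^2))$.
- **Rumor spreading [21].** If every informed node pushes a rumor in every round, then all nodes are informed within $O(\log n)$ rounds with probability $1-O(1/n)$.

## 4 Compressed Averaging with Random Partners

Pha-CoGo maintains a common estimate $\hat x$, local residuals $y_i$, and a common bound $M$. They satisfy
$$\hat x+\bar y=\bar x,\qquad \max_i|y_i|\le M. \tag{2}$$
It alternates two subroutines. The first improves $\hat x$, and the second reduces $M$.

**Estimation.** Given values $y_i\in[-1,1]$, the routine ESTIMATE gives all nodes the same approximation of $\bar y$, with error at most $\bar\eta:=\log^2n/\sqrt n$.

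Each node holds a symbol $w_i\in\{\pm1,\pm\mathrm i\}$. Initially $w_i=1$ with probability $1/2$, and $w_i=\pm\mathrm i$ with probability $(1\pm y_i)/4$. The average symbol is then close to $(1+\mathrm i\bar y)/2$, so its angle encodes $\bar y$. In one *level*, each node does the following, where $H$ is a constant.

1. Push $w_i$ for $H$ rounds.
2. For each received symbol $w$, draw $u\in\mathbb T$ with density $1+\mathrm{Re}(\bar w\,\mathsf e(u))$. Let $\phi\in\mathbb T$ be the angle of $\sum\mathsf e(u)$, or a uniform angle if nothing was received.
3. Store $\phi$, rounded to the grid $\frac1{64}\mathbb Z/\mathbb Z$.
4. Replace $w_i$ by $w'\in\{\pm1,\pm\mathrm i\}$, drawn with probability $\frac14(1+\mathrm{Re}(\bar w'\mathsf e(2\phi)))$.

A level doubles the angle of the average symbol and so exposes one more binary digit. The stored angles are corrected by a repair procedure, specified in the proof of Lemma 3.

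**Compressed gossip.** For a scale $\sigma>0$, let $\mathcal C_\sigma(y)=0$ if $|y|\notin[\sigma/64,\sigma\log n]$. Otherwise let $\mathcal C_\sigma(y)$ be the unique number $\pm2^k\sigma$, $k\in\mathbb Z$, with $\mathcal C_\sigma(y)/y\in(1/4,1/2]$. This compressor takes $O(\log\log n)$ values. In one gossip step, every node pushes its compressed residual and keeps the remainder:
$$y_i'=y_i-\mathcal C_\sigma(y_i)+\sum_{j\to i}\mathcal C_\sigma(y_j). \tag{3}$$
The compression error stays with the sender, so $\bar y$ is preserved exactly.

> **Algorithm 1: Pha-CoGo**
>
> Set $\hat x=0$, $y_i=x_i$ and $M=1$. Repeat:
> 1. Compute $c=M\cdot\text{ESTIMATE}(y/M)$. Set $\hat x\leftarrow\hat x+c$ and $y_i\leftarrow y_i-c$.
> 2. If $M\bar\eta\le\epsilon$, output $\hat x$ and stop.
> 3. Set $M'=\max(Mn^{-1/4},\epsilon/\bar\eta)$ and $\sigma=20M$.
> 4. While $\sigma>M'/\log n$, perform (3) and set $\sigma\leftarrow\sigma/1.1$.
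> 5. Set $M\leftarrow M'$.

Both subroutines are adapted to the available alphabet by slotting.

**Practical Considerations.** The algorithm needs no identifiers, leader or shared randomness. It relies on synchronous rounds and reliable delivery. Our guarantees are asymptotic, and the constants have not been optimized.

## 5 Convergence Analysis

Fix a constant $\gamma\ge1$, on which hidden constants may depend. Let
$$n^{-\gamma}\le\epsilon\le\frac1{10},\qquad D:=\log^+\frac1{\epsilon\sqrt n}.$$

**Theorem 1.** *Under Assumptions 1 and 2, Pha-CoGo stops after*
$$O\Big(\log n+\frac{D\log\log n}{A}\Big)$$
*rounds. With probability at least $1-n^{-1/50}$, all nodes output the same number, and it satisfies (1).*

**Theorem 2.** *Under Assumptions 1 and 2, suppose that on every input in $\{0,1\}^n$, a $T$-round protocol satisfies (1) at all nodes with probability at least $2/3$. Then*
$$T=\Omega\Big(\log n+\frac{D\log\log n}{A}\Big).$$
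*This holds even if the nodes run different programs and have private and shared randomness.*

### 5.1 Discussion

**1. A threshold in the accuracy.** For fixed $\beta\le1/2$, accuracy $n^{-\beta}$ takes $O(\log n)$ rounds with one-bit messages. For fixed $\beta>1/2$, it takes $\Theta(\log n\log\log n)$ rounds.

**2. Exact counting.** Taking $\epsilon=1/(3n)$ and $A=2^b$ gives the following.

**Corollary 1.** *Computing the sum of $n$ input bits with $b$-bit messages takes $\Theta(\log n\,(1+2^{-b}\log\log n))$ rounds. This is $O(\log n)$ if and only if $b\ge\log_2\log\log n-O(1)$.*

**3. The best use of a fixed budget.** As in [1], charge $bT$ for $T$ rounds at precision $b\ge1$. For exact counting, the minimum charge is $\Theta(\log n\log\log\log n)$, compared with $\Theta(\log^2n)$ for push-sum. The choice $b=\lceil\log_2\log\log n\rceil$ attains it. Any $b$ at least half this large has a charge of at least this order, and any smaller $b$ is charged $\Omega(\log n\sqrt{\log\log n})$.

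### 5.2 Proof Outline

*Upper bound.* Under (3) the residuals keep exponential tails while their scale shrinks geometrically. Hence $O(\log\log n)$ binary exponents cover all of them. ESTIMATE conserves nothing, but its angular errors are symmetric. It is therefore limited only by sampling noise, of order about $n^{-1/2}$.

*Lower bound.* We express by a Fourier integral the fact that every message sent is received. The Fourier variables give each message a value on the circle, which the sender loses and the receiver gains. To beat the sampling noise, a protocol must concentrate the resulting balances for some choice of values. A potential argument shows that this takes $\Omega(\log\log n)$ symbol slots for each halving of their spread.

## 6 Conclusion

We determined, up to constant factors, the round complexity of averaging by uniform gossip for every alphabet size and every inverse-polynomial accuracy. The optimum is attained by many low-precision gossip steps with error feedback. We leave open superpolynomially small $\epsilon$, and whether the $\log\log n$ factor can be amortized over the coordinates of a vector.

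## A. Proofs

### A.1. Proof of the Upper Bound

Let $g(u)=\cosh u-1$ and $\Delta(y,\sigma)=\frac1n\sum_ig(y_i/\sigma)$. Note that
$$\Delta(y,\sigma)\le0.01\quad\Longrightarrow\quad\max_i|y_i|\le\sigma\log n. \tag{4}$$
The first lemma shows that one gossip step shrinks the scale.

**Lemma 1.** *Suppose $\Delta(y,\sigma)\le0.01$ and $|\bar y|\le10^{-4}\sigma$. After step (3), $\Delta(y',\sigma/1.1)\le0.01$ with probability $1-O(n^{-1/44})$.*

*Proof.* Take $\sigma=1$. Put $s_i=\mathcal C_1(y_i)$, $h_i=y_i-s_i$ and $\lambda=1.2$. Define
$$V=\frac1n\sum_i[g(\lambda h_i)+g(\lambda s_i)],\qquad W=\frac1n\sum_i[\sinh\lambda h_i+\sinh\lambda s_i].$$
Independence of the destinations and $1+u\le e^u$ give
$$\frac1n\sum_i\mathbb E e^{\pm\lambda y_i'}=\Big(\frac1n\sum_ie^{\pm\lambda h_i}\Big)\prod_j\Big(1+\frac{e^{\pm\lambda s_j}-1}n\Big)\le e^{V\pm W}.$$

By (4), either $|y_i|<1/64$ and $s_i=0$, or $s_i=ty_i$ with $t\in(1/4,1/2]$. We have $g(au)\le a^2g(u)$ for $|a|\le1$, and $\lambda^2(t^2+(1-t)^2)\le0.9$. Hence
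$$V\le0.009+g(\lambda/64)\le0.00918.$$
Since $|\sinh u-u|\le g(u)$, we also have $|W|\le\lambda|\bar y|+V\le0.0093$. Therefore
$$\frac1n\sum_i\mathbb E g(1.2y_i')\le e^V\cosh W-1\le0.0093. \tag{5}$$

Let $X_i=g(1.1y_i')$. Changing one destination affects at most two nodes. By (5) and bounded differences, $\frac1n\sum_i\min(X_i,n^{1/4})\le0.0096$ w.o.p.

If $X_i>n^{1/4}$, then $e^{0.1|y_i'|}\ge n^{1/44}$, so $X_i\le2n^{-1/44}(1+g(1.2y_i'))$. By (5) and Markov's inequality, these terms contribute at most $0.0004$ to the average, except with probability $O(n^{-1/44})$. ∎

We turn to ESTIMATE. Let $z_\ell=|z_\ell|\mathsf e(\theta_\ell)$ be the average symbol at the start of level $\ell$, and let $\eta=\log n/\sqrt n$. An angle for level $\ell$ is *accurate* if it is within $1/20$ of $\theta_\ell$.

**Lemma 2.** *Let $H$ be a large enough constant. Condition on a history with $|z_\ell|\ge1/4$, and fix $U\subseteq[n]$. Then w.o.p.*
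$$|z_{\ell+1}|\ge1/4,\qquad\|\theta_{\ell+1}-2\theta_\ell\|\le\eta, \tag{6}$$
*and at most $|U|/400+n^{2/3}$ nodes of $U$ store an inaccurate angle at level $\ell$.*

*Proof.* Let $n_w$ nodes hold symbol $w$. The counts of the four symbols received by a given node are independent $\mathrm{Bin}(Hn_w,1/n)$ variables. Replacing them by Poisson variables of the same means costs $O(1/n)$ in total variation.

After this replacement, the node's points $u$ form a Poisson process of intensity
$$H\big(1+|z_\ell|\cos2\pi(u-\theta_\ell)\big).$$
The intensity is symmetric about $\theta_\ell$, so $\mathbb E\,\mathsf e(2\phi)=\kappa\,\mathsf e(2\theta_\ell)$ with $\kappa$ real. The sum $\sum\mathsf e(u)$ has mean $Hz_\ell/2$ and variance $H$. For large $H$, Chebyshev's inequality gives $\|\phi-\theta_\ell\|\le1/40$ except with probability $1/800$. In that case the rounded angle is accurate. It also follows that $\kappa\ge0.9$.

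The new symbol has conditional mean $\mathsf e(2\phi)/2$. In the actual process, therefore,
$$\mathbb Ez_{\ell+1}=\tfrac\kappa2\mathsf e(2\theta_\ell)+O(1/n),$$
and each node is inaccurate with probability at most $1/400$. The level is determined by $Hn$ destinations and the $n$ nodes' private coins. Each of these variables affects at most two nodes. Bounded differences gives both conclusions. ∎

**Lemma 3.** *ESTIMATE can be implemented in $O(\log n)$ rounds with $64$ symbols. With probability $1-O(1/n)$, all nodes obtain the same $c\in[-1,1]$, and $|c-\bar y|\le\bar\eta$.*

*Proof.* By Chernoff bounds, w.o.p. $|z_1|\ge1/4$ and $\theta_1$ is within $\eta$ of $\frac1{2\pi}\arctan\bar y$. We run $O(\log n)$ levels, so w.o.p. (6) holds at all of them.

*Chains.* A *chain* on an interval $I$ of levels is a sequence $(t_\ell)_{\ell\in I}$ in $\mathbb T$ with $t_{\ell+1}=2t_\ell$ and last entry on the grid. It is *accurate* if all its entries are.

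The two solutions of $2t=t_{\ell+1}$ are $1/2$ apart. By (6), one of them satisfies
$$\|t-\theta_\ell\|\le\tfrac12(\|t_{\ell+1}-\theta_{\ell+1}\|+\eta). \tag{7}$$
So each accurate last entry extends to exactly one accurate chain, and there are at most seven accurate chains. Rounding an accurate chain to the grid keeps it accurate, since $1/40+\eta+1/128<1/20$.

A node forms its *own chain* by starting from its last stored angle on $I$. Moving backwards, it picks at each level the solution nearer to its stored angle. If all its angles on $I$ are accurate, so is its own chain.

*Blocks.* A block of height $0$ is one level. A block of height $j+1$ consists of $r_j=2^{j+1}$ consecutive blocks of height $j$, its children. A block of height $j$ thus has $B_j=2^{j(j+1)/2}\ge j+1$ levels.

Let $J$ be maximal with $B_J\le\log_2n$. The root has $\lceil\log_2n/B_J\rceil\le r_J$ children of height $J$. Its number of levels $m$ lies between $\log_2n$ and $2\log_2n$. We execute a block by executing its children in order and then repairing it. Repairs change the stored angles and leave the symbols $w_i$ alone.

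*Repair.* Consider a non-root block of height $j+1$, and write $r=r_j$. A chain is a *candidate* for a node if, outside some one child, it is within $1/10$ of the node's stored angle at every level. If the node is inaccurate on at most one child, every accurate chain is a candidate.

The difference of two candidates is a chain whose entries have norm at most $1/5$ outside two children. Counting backwards from the last entry, there are at most $N=64r^24^{B_j}$ such chains, including zero. Greedy coloring therefore gives a fixed $N$-coloring of all chains in which the candidates of any node have distinct colors.

Assign to the colors fixed words in $\{\pm1\}^R$ whose pairwise inner products are at most $R/100$ in absolute value. Random words show that these exist for $R=CB_j$ with $C$ a large constant, because $\log N=O(B_j)$.

For $R$ rounds, each node pushes the successive entries of the word for its own chain's color. If the symbols it receives in round $k$ sum to $S_k$, it gives a word $v$ the score $\frac1R\sum_kv_kS_k$. It selects a color of highest score. If it has a candidate of that color, it replaces its angles on the block by that candidate, rounded to the grid.

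The expected score of a color is within $0.01$ of the fraction of nodes that send it. Moreover, $R$ times a score is a sum of independent variables bounded by $1$, with total variance at most $R$. By Bernstein's inequality, all of a node's scores are within $0.01$ of their means except with probability $2Ne^{-\Omega(R)}$. Call the node *unlucky* in the exceptional case.

Suppose that at least $99\%$ of the nodes have an accurate own chain. Some accurate chain's color is then sent by a fraction at least $0.14$. A color belonging to no accurate chain is sent by a fraction at most $0.01$. Hence a node that is not unlucky selects the color of an accurate chain. If it was inaccurate on at most one child, it ends accurate on the whole block.

*Error count.* Put $p_j=4^{-j}/400$ and $e_j=B_j^3n^{2/3}$. Choose $C$ so that, in the repair above, a node is unlucky with probability at most $p_{j+1}/2$. We claim:

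> For a block of height $j\le J$ and any set $U$ determined before the block begins, w.o.p. at most $p_j|U|+e_j$ nodes of $U$ are inaccurate on it when it ends.

For $j=0$ this is Lemma 2. For height $j+1$, first apply the claim to each child with $U=[n]$. At most $r(p_jn+e_j)\le n/100$ nodes are inaccurate on some child, which is the $99\%$ condition.

Next fix two children. Apply the claim to the earlier one with the set $U$. Apply it to the later one with the set of nodes of $U$ that were inaccurate on the earlier one. At most $p_j^2|U|+2e_j$ nodes of $U$ are then inaccurate on both.

By bounded differences, w.o.p. at most $p_{j+1}|U|/2+n^{2/3}$ nodes of $U$ are unlucky. The number left inaccurate is at most
$$\binom r2(p_j^2|U|+2e_j)+\tfrac12p_{j+1}|U|+n^{2/3}\le p_{j+1}|U|+e_{j+1}.$$
The unrolled induction uses at most $B_j^3$ basic concentration statements at height $j$. This number is polylogarithmic in $n$, so the claim follows.

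*The root.* The $99\%$ condition holds at the root by the same argument. Here we give each of the at most $32n^2$ chains its own color, treat every chain as a candidate, and take $R=C\log n$. With probability $1-O(1/n)$ no node is unlucky, and then all stored angles become accurate.

The nodes next spread the smallest of their last angles, viewed as an integer in $\{0,\dots,63\}$, by pushing the smallest value seen for $O(\log n)$ rounds. Each node adopts it as its last angle and recomputes its own chain. All nodes now hold the same accurate chain $t$. By (7), $\|t_1-\theta_1\|\le2^{1-m}+\eta$. They output $\tan(2\pi t_1)$, clipped to $[-1,1]$. The error is $O(\eta)\le\bar\eta$.

Finally, the non-root repairs take
$$\sum_{j<J}\frac m{B_{j+1}}\,CB_j=Cm\sum_{j<J}2^{-j-1}=O(\log n)$$
rounds. The levels and the root take $O(\log n)$ rounds as well. ∎

#### A.1.1 Proof of Theorem 1

Suppose (2) holds at the start of an iteration. By Lemma 3, after line 1 we have $|\bar y|\le M\bar\eta$, $|y_i|\le2M$ and $\hat x+\bar y=\bar x$. If the algorithm stops, its output is therefore correct.

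Otherwise $\Delta(y,20M)\le g(0.1)<0.01$. At every step of line 4,
$$|\bar y|/\sigma\le\bar\eta\,n^{1/4}\log n\le10^{-4},$$
so Lemma 1 applies repeatedly. At the end, (4) gives $|y_i|\le M'$, which restores (2).

There are $O(1)$ iterations because $\epsilon\ge n^{-\gamma}$. An iteration makes $O(\log(M/M')+\log\log n)$ gossip steps, and
$$\sum\log(M/M')=\log^+(\bar\eta/\epsilon)\le D+2\log\log n.$$
By slotting, a gossip step takes $O(1+\log\log n/A)$ rounds, and a call to ESTIMATE takes $O(\log n)$ rounds. Since $D=O(\log n)$, the round bound follows. The total failure probability is $O(n^{-1/44}\log n)\le n^{-1/50}$. ∎

### A.2. Proof of the Lower Bound

By slotting, a $T$-round protocol with $A$ symbols yields an $AT$-round protocol with one symbol. We therefore analyze the case $A=1$, in which a node only decides whether to send.

The next lemma limits how fast a single node's balance can concentrate.

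**Lemma 4.** *There is a constant $c_0>0$ such that the following holds for all large $\Lambda$. Let $\xi_1,\dots,\xi_T\in\mathbb T$ be fixed, and let*
$$Z_t=Z_{t-1}+\xi_t(r_t-s_t)$$
*be a process on $\mathbb T$ with $s_t\in\{0,1\}$. Suppose that $r_t$ is Poisson with mean $\lambda_t$ and independent of $(Z_{t-1},s_t)$, and that $|\lambda_t-\mathbb Es_t|\le e^{-4\Lambda}$. If $a>0$, $\Pr(\|Z_0\|>a)\ge1/2$ and $T\le c_0\Lambda\log\Lambda$, then*
$$\Pr(\|Z_T\|>ae^{-\Lambda})\ge e^{-\Lambda}.$$

*Proof.* For $\theta>0$, let $q_t(\theta)=\Pr(\|Z_t\|>\theta)$. Let $E_t(\theta)$ be $\log(1/q_t(\theta))$ clipped to $[\sqrt\Lambda,\Lambda]$. The function $\psi_t=\log E_t$ is nondecreasing in $\theta$. Define
$$\Psi_t=\int_{ae^{-\Lambda}}^a\psi_t(\theta)\,\frac{d\theta}\theta.$$
Then $\Psi_0=\frac12\Lambda\log\Lambda$. If the conclusion fails, then $\Psi_T=\Lambda\log\Lambda$. It suffices to bound $\Psi_t-\Psi_{t-1}$ by an absolute constant.

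Fix $t$, and put $m=\mathbb Es_t\le1$ and $x=\|\xi_t\|$. Replace $r_t$ by a Poisson variable $r$ of mean $m$. This changes $q_t$ by at most $e^{-4\Lambda}$. Since $\psi_t$ is an $e^\Lambda$-Lipschitz function of $q_t$, it changes $\Psi_t$ by at most $1$.

Write $q,E,\psi$ for the quantities before the modified step, and $q',\psi'$ for those after it. If $m=0$ or $x=0$, nothing changes. Otherwise we need only consider $\theta$ with $\psi'(\theta)>\psi(\theta)$. For these $\theta$,
$$q>e^{-\Lambda},\qquad q'<e^{-\sqrt\Lambda},\qquad\psi'-\psi\le\frac{\log(q/q')}E. \tag{8}$$

*A bound for every $\theta$.* The balance does not move when $r=s_t$. Conditionally on $(Z_{t-1},s_t)$, this has probability at least $me^{-m}$, and probability $e^{-m}$ when $s_t=0$. Hence
$$q'\ge e^{-m}\max(mq,\;q-m)\ge q^2/(2e). \tag{9}$$
Put $E_*=\log(e/m)$, $\psi_*=\log E_*$ and $h=e^{-|\psi-\psi_*|}$. We claim that
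$$\psi'-\psi\le16h. \tag{10}$$

If $E_*\le4E$, then (8) and (9) give $\psi'-\psi\le E_*/E\le16h$.

If $E_*>4E$, then $\log(1/q)\le E$ implies $m/q\le e^{1-3E_*/4}\le e^{-E_*/2}$. So
$$\psi'-\psi\le m-\log(1-m/q)\le3e^{-E_*/2}\le3/E_*\le3h.$$
This proves (10). We now split the integral into three ranges.

*Range $\theta<x/2$.* If $\|Z_{t-1}\|\le\theta$ and $|r-s_t|=1$, the new balance has norm greater than $\theta$. Adding this to the event that $\|Z_{t-1}\|>\theta$ and $r=s_t=0$, we get
$$q'\ge e^{-m}\big[(q-m)^++m(1-q)\big]\ge q(1-q)^2.$$
For $m\le q$, the last inequality follows from $e^{-m}\ge1-q$. For $m\ge q$, it follows from $me^{-m}\ge qe^{-q}$.

By (8) and (9), $q\le3e^{-\sqrt\Lambda/2}$. Thus $\psi'-\psi\le3q$, and this range contributes at most $9\Lambda e^{-\sqrt\Lambda/2}\le1$.

*Range $x/2\le\theta\le x$.* By (10), this contributes at most $16\log2$.

*Range $\theta>x$.* Substitute $\theta=xu^2$, and regard $q$ and $\psi$ as functions of $u>1$. If $r\le2u$, the balance moves by at most $2ux$. Markov's inequality therefore gives
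$$q'(u)\ge q(u+1)\Big(1-\frac1{2u}\Big).$$
Let $d=\psi(u+1)-\psi(u)\ge0$. Together with (10), we obtain
$$\psi'(u)-\psi(u)\le\min(16h,d)+1/u.$$

Define $G(v)=\int_{-\infty}^ve^{-|w-\psi_*|}\,dw$, which takes values in $[0,2]$. Then
$$G(\psi(u+1))-G(\psi(u))\ge h(1-e^{-d})\ge\tfrac12h\min(1,d)\ge\tfrac1{512}\min(16h,d)^2.$$
Since $G\circ\psi$ is nondecreasing, the left side has integral at most $2$ over $u\ge1$. This range thus contributes at most
$$\int_1^\infty\Big(\min(16h,d)+\frac1u\Big)\frac{2\,du}u\le\int_1^\infty\Big(\min(16h,d)^2+\frac3{u^2}\Big)du\le1027.$$
All contributions are bounded by absolute constants. ∎

We now relate an arbitrary protocol to such a process.

**Lemma 5.** *Suppose $\sqrt{\log n}\le D\le\frac16\log n$. Put $\Lambda=D/2$ and $\alpha=e^D/(100\sqrt n)$. Run a deterministic one-symbol protocol for $T\le c_0\Lambda\log\Lambda$ rounds on independent uniform input bits. For every function $f$ of node 1's input and observations with $|f|\le1$,*
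$$\Big|\mathbb E\Big[f\cdot\mathsf e\Big(\alpha\sum_ix_i\Big)\Big]\Big|=o(1).$$

*Proof.* The *view* of node $i$ is $v_i=(x_i,r_{i,1},\dots,r_{i,T})$, where $r_{i,t}$ is the number of messages it receives in round $t$. Its decision $s_{i,t}\in\{0,1\}$ to send is a function of $x_i,r_{i,1},\dots,r_{i,t-1}$. Extend these functions arbitrarily to views that cannot occur, and extend $f$ by zero.

Put $R_t=\sum_ir_{i,t}$ and $S_t=\sum_is_{i,t}$. The probability of $v=(v_1,\dots,v_n)$ is
$$P(v)=2^{-n}\,\mathbf 1[R=S]\prod_t\frac{R_t!}{n^{R_t}\prod_ir_{i,t}!}.$$
For $\lambda\in\mathbb R_+^T$, let $P_\lambda$ be the law under which all $x_i$ and $r_{i,t}$ are independent, with $x_i$ uniform and $r_{i,t}$ Poisson of mean $\lambda_t$. The nodes are independent under $P_\lambda$. Since $\int_0^\infty e^{-nu}u^k\,du=k!/n^{k+1}$, we have the exact identity
$$P(v)=n^T\int_{\mathbb R_+^T}\mathbf 1[R=S]\,P_\lambda(v)\,d\lambda. \tag{11}$$
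We split the integral into three parts. Note that $(2n)^T\le\exp(\log^3n)$.

*Large $\lambda$.* Formula (11) defines a joint law of $(v,\lambda)$. Given $v$, the variable $n\lambda_t$ has the Gamma distribution with shape $R_t+1\le n+1$. So the region outside $[0,2]^T$ has mass at most $Te^{-\Omega(n)}$.

*Inconsistent $\lambda$.* For $\lambda\in[0,2]^T$, put $m_t=\mathbb E_\lambda S_t/n$. Suppose $|m_t-\lambda_t|>n^{-1/3}$ for some $t$. Under $P_\lambda$, the variable $S_t$ is a sum of independent indicators and $R_t$ is Poisson. Chernoff bounds give $P_\lambda(R=S)\le\exp(-\Omega(n^{1/3}))$. Such $\lambda$ therefore have total mass $o(1)$ in (11).

*Consistent $\lambda$.* For the remaining $\lambda$, write
$$\mathbf 1[R=S]=\int_{\mathbb T^T}\mathsf e(\langle\xi,R-S\rangle)\,d\xi.$$
For fixed $\xi$, the expectation factors over the nodes. The factor of node 1 has modulus at most $1$, so
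$$\Big|\mathbb E_\lambda\Big[\mathbf 1[R=S]\,f\,\mathsf e\Big(\alpha\sum_ix_i\Big)\Big]\Big|\le\sup_\xi\prod_{i\ge2}|\varphi_i|\le\sup_\xi\exp\Big(1-\sum_{i=1}^n(1-|\varphi_i|)\Big), \tag{12}$$
where
$$\varphi_i=\mathbb E_\lambda\,\mathsf e\Big(\alpha x_i+\sum_t\xi_t(r_{i,t}-s_{i,t})\Big).$$

Choose $c_i\in\mathbb T$ with $\varphi_i=|\varphi_i|\mathsf e(c_i)$. Pick a node $i$ uniformly at random, and under $P_\lambda$ define
$$Z_t=\alpha x_i-c_i+\sum_{k\le t}\xi_k(r_{i,k}-s_{i,k}).$$
For each $i$, the two possible values of $Z_0$ are at distance $\alpha\le1/2$. So at least one has norm greater than $a:=\alpha/3$. The random node sends in round $t$ with probability $m_t$, and $|m_t-\lambda_t|\le n^{-1/3}\le e^{-4\Lambda}$. Lemma 4 therefore applies.

Using $1-\cos2\pi z\ge8\|z\|^2$, we obtain
$$\sum_i(1-|\varphi_i|)=n\,\mathbb E[1-\cos2\pi Z_T]\ge8na^2e^{-3\Lambda}=\Omega(e^{D/2}).$$
This exceeds every fixed power of $\log n$. Hence (12), even after multiplication by $(2n)^T$, is $o(1)$. ∎

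#### A.2.1 Proof of Theorem 2

*The term $\log n$.* Suppose $T\le\frac12\log n$. Draw in advance a destination for every node and round. By the coupon collector bound, with probability $1-o(1)$ some node is never a destination. The first such node is independent of the inputs and coins. Its output depends only on its index, its own input and the coins.

Let $b$ be a uniform bit, and let each input independently equal $b$ with probability $0.65$. With probability $1-o(1)$, any number within $1/10$ of $\bar x$ rounds to $b$. The isolated node guesses $b$ with probability at most $0.65$. The protocol thus succeeds with probability at most $0.65+o(1)<2/3$, a contradiction.

*The second term.* If $D<\sqrt{\log n}$, this term is $O(\log n)$ and we are done. If $\epsilon<n^{-2/3}$, increase it to $n^{-2/3}$. This makes the task easier and changes $D$ by at most a constant factor. So we may assume $\sqrt{\log n}\le D\le\frac16\log n$.

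Convert the protocol to a one-symbol protocol with $AT$ rounds. By averaging, fix all its coins so that it succeeds with probability at least $2/3$ on uniform input bits. The number $\alpha$ of Lemma 5 equals $1/(100\epsilon n)$. Take $f=\mathsf e(-\alpha n\hat x_1)$. Whenever node 1 satisfies (1), we have $|\alpha(\sum_ix_i-n\hat x_1)|\le1/100$. Therefore
$$\mathrm{Re}\,\mathbb E\Big[f\cdot\mathsf e\Big(\alpha\sum_ix_i\Big)\Big]\ge\frac23\cos\frac{2\pi}{100}-\frac13>0.3.$$
By Lemma 5, this forces $AT>c_0\Lambda\log\Lambda=\Omega(D\log\log n)$. ∎
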